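# What Gating Buys: A Sharp Exchange Law and an Alternation Hierarchy for ReLU–Sine Networks at Unbounded Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated networks let each neuron choose between a ReLU and a sinusoid. We study how much this choice is worth when neurons are counted, depth, weights and frequencies are unrestricted, and error is measured in $L^2$. There are three results. 1) Consider patterns on $K$ dyadic cells with $P$ arbitrary sinusoids on each cell. At fixed dimension and accuracy, a network with $r$ ReLUs needs $\Theta(P\max\{1,K2^{-r}\})$ sine neurons. Hence $\Theta(P+\log K)$ gated neurons are necessary and sufficient, pure sine networks need $\Theta(PK)$, and no finite number of ReLUs suffices for the whole class. 2) The order of the gates matters exponentially. For every $L$, an explicit network with $O(bL)$ neurons and $L$ switches from ReLU to sine requires $\Omega(2^b/L)$ sine neurons from networks with fewer switches, in the high-frequency limit. 3) The large Fourier spectrum of a bounded gated network lies near a generalized arithmetic progression whose rank is bounded by the gate states alone. The frequency thresholds in our lower bounds are not effective, and they are necessarily very large.

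## 1 Introduction

ReLU networks have difficulty with rapid oscillation, which sinusoidal networks produce easily. This led [Wu *et al.*, 2022] to give every neuron a learnable gate between the two nonlinearities. Their thesis is that a heterogeneous network represents multi-frequency patterns more compactly than a homogeneous one.

Their analysis leaves the thesis open. It gives the approximation rate $m^{-\eta/d}$ for gated networks of width $m$, the same rate for pure sine networks, and a slightly weaker rate for ReLU networks. All three are upper bounds. They do not show that mixing is ever necessary, and they do not say which of the $2^m$ gate states are useful.

The difficulty is the lower bound against sinusoids. A fixed number of sine neurons can oscillate arbitrarily often, fit arbitrarily many data points, and multiply signals to any accuracy. Counting linear regions, zeros or sign patterns therefore gives nothing.

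We count independent frequencies instead. *At any depth, a sine neuron supplies at most one new independent frequency, and each ReLU upstream of it can at most double its contribution.* **This gives three contributions:**

- **The number of gates.** We find the trade-off between ReLUs and sinusoids on piecewise sinusoidal patterns, up to constants depending on dimension and accuracy. Each ReLU halves the number of sinusoids needed, until that number reaches the number of simultaneous frequencies.
- **The order of gates.** We prove an exponential hierarchy in the number of switches from ReLU to sine, at sufficiently high frequency. No fixed number of homogeneous blocks can efficiently replace unrestricted gating, however deep the blocks are.
- **The spectrum.** We bound the rank of the large spectrum of every bounded gated network, independently of its weights.

For a concrete example, the network
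$$\sqrt2\,\sin\Big(N\sin\big(\mathrm{ReLU}(x_1)+\dots+\mathrm{ReLU}(x_d)\big)\Big),\qquad x\in[-1,1]^d, \tag{1}$$
has $d+2$ neurons. As $N\to\infty$, pure sine networks of any depth need $\Omega(2^d)$ neurons to approximate it within $1/2$, and pure ReLU networks need unboundedly many. Section 4.4 explains why a separation of this strength requires huge frequencies.

## 2 Related Work

On the constructive side, [Yarotsky and Zhevnerchuk, 2020] showed that ReLU–sine networks approximate Hölder functions at a root-exponential rate. [Zhang *et al.*, 2025; Zhang *et al.*, 2026] obtain geometric rates by locating a cell with ReLUs and decoding its value with two sinusoids. Our upper bound uses this lookup, which also appears in [Yarotsky, 2021], together with the tent map of [Telgarsky, 2016]. We look up frequencies as well as values. [Yüce *et al.*, 2022; Novello *et al.*, 2025] expand sinusoidal networks in integer combinations of their first-layer frequencies. With unrestricted weights the significant integers are unbounded, and deeper neurons create new effective frequencies.

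On the side of lower bounds, [Wang *et al.*, 2026] separate mixed from fixed activations in one hidden layer, for non-periodic activations and in $W^{1,\infty}$. [Safran, 2026] proves an exponential depth hierarchy for ReLU networks, whereas our hierarchy leaves depth unrestricted. [Yarotsky, 2023] treats networks with one transcendental layer, and some two-layer sine networks. He conjectures that sine networks of fixed size are not universal. Our lower bounds imply this, but our subject is the finer comparison between gate states. We know of no earlier exponential separation of ReLU–sine networks from both homogeneous types at unrestricted depth.

The proofs borrow three ideas. Lemma 1 is a form of the Bautin ideal argument [Françoise and Yomdin, 1997]. Lemma 2 averages over separated scales, as in reiterated homogenization [Allaire and Briane, 1996]. The hierarchy adapts pointer chasing [Nisan and Wigderson, 1993].

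## 3 Gated Networks and Multi-Frequency Patterns

Inputs lie in $I^d=[-1,1]^d$. The symbols $\mathbb E$, $\mathbb P$ and $\|\cdot\|_2$ refer to the uniform probability measure.

### 3.1 Gated Networks

**Definition 1** (Gated Network). A gated network is a finite directed acyclic graph in which neuron $j$ outputs
$$z_j\sin u_j+(1-z_j)\,\mathrm{ReLU}(u_j),\qquad z_j\in[0,1].$$
Here $u_j$ is an affine function of the input and of the in-neighbours of $j$. The network output is affine in the input and the neurons. Skip connections and arbitrary real weights are allowed.

We split a neuron with $0<z_j<1$ into a ReLU and a sine neuron with the same argument. This at most doubles the number of neurons. From now on all gates are binary, there are $r$ ReLUs and $s$ sine neurons, and the *size* is $r+s$.

**Definition 2** (Capacity and Switches). Let $r_j$ be the number of ReLUs that are ancestors of neuron $j$. The *frequency capacity* is
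$$\kappa=\sum_{j\ \text{sine}}2^{r_j}\ \le\ 2^rs .$$
A *switch* is an edge from a ReLU to a sine neuron. The network *has at most $L$ switches* if every directed path contains at most $L$ of them.

Pure sine networks have no switch, so $\kappa=s$. The same holds for Fourier features followed by a ReLU network [Tancik *et al.*, 2020], even with freely chosen frequencies.

### 3.2 Piecewise Sinusoidal Patterns

Divide axis $i$ into $2^{\ell_i}$ equal intervals. This gives $K=2^{\ell_1+\dots+\ell_d}$ cells $Q_1,\dots,Q_K$.

**Definition 3** (Patterns). The class $\mathcal M(K,P)$ consists of the functions
$$f(x)=\sum_{k=1}^K\mathbf 1_{Q_k}(x)\sum_{p=1}^Pa_{kp}\sin(\omega_{kp}\cdot x+c_{kp}),\qquad \sum_pa_{kp}^2\le2\ \text{ for each }k,$$
with arbitrary $\omega_{kp}\in\mathbb R^d$ and $c_{kp}\in\mathbb R$. Put
$$\mathcal E(r,s)=\sup_{f\in\mathcal M(K,P)}\ \inf_g\ \|f-g\|_2,$$
where $g$ ranges over networks with at most $r$ ReLUs and at most $s$ sine neurons.

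### 3.3 Frequency-Hopping Signals

In the next family, the current oscillations select the next ones. Let $d=1$ and $b,L\ge1$. Put $\mathrm{step}(u)=\mathrm{ReLU}(u)-\mathrm{ReLU}(u-1)$ and
$$\psi_{l,k,i}(x)=N\sin\big(x+k+2^b(bl+i)\big).$$
Starting from $k_0=0$, define for $0\le l<L$
$$k_{l+1}=\sum_{i=0}^{b-1}2^i\,\mathrm{step}\big(N\sin\psi_{l,k_l,i}\big),\qquad\text{and set}\qquad F_N=\sqrt2\sin\psi_{L,k_L,0}. \tag{2}$$
This is a gated network with $4bL+2$ neurons and $L$ switches.

## 4 Theoretical Framework

The results say that: 1) sinusoids pay for simultaneous frequencies, while ReLUs pay for the bits of a cell's address; 2) each additional switch can save exponentially many neurons; 3) the capacity $\kappa$ bounds the rank of the large spectrum.

### 4.1 The Number of Gates

**Theorem 1** (Exchange Law). *For all $d,K,P,r,s$,*
$$\mathcal E(r,s)^2\ \ge\ 1-\min\Big\{\frac{2^rs}{KP},\ \frac{2s}{P}\Big\}. \tag{3}$$
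*Conversely, let $J=\max\{1,4^dK2^{-r}\}$ and $0<\varepsilon<1$. There is an absolute constant $C$ such that $\mathcal E(r,s)\le\varepsilon$ whenever*
$$s\ \ge\ C\big(dPJ+\log_2J\cdot\log_2(1/\varepsilon)\big). \tag{4}$$

In particular, $\log_2K+2d$ ReLUs and $O(dP)$ sinusoids achieve every accuracy at every frequency.

**Corollary 1** (Optimal Sizes). *Fix $d$ and $0<\varepsilon<1$. The least $s$ with $\mathcal E(r,s)\le\varepsilon$ is $\Theta(P\max\{1,K2^{-r}\})$. The least size that approximates every member of $\mathcal M(K,P)$ within $\varepsilon$ is as follows.*

| Networks | Least size |
|---|---|
| gated | $\Theta(P+\log K)$, and $\log_2K+O(1)$ if $P=1$ |
| pure sine | $\Theta(PK)$ |
| any network without a switch | $\Theta(PK)$ |
| pure ReLU | no finite size |

The lower bounds are special cases of the following statement about individual targets.

**Theorem 2** (Lower Bound for Prescribed Phases). *Let $Q_1,\dots,Q_K\subset I^d$ be disjoint measurable sets, each of probability $\mu$. Let $\phi_{kp}$, for $k\le K$ and $p\le P$, be real-analytic on $\mathbb R^d$, with no nontrivial rational combination constant. Suppose $f_N\in L^2$ equals $\sqrt{2/P}\sum_p\sin(N\phi_{kp})$ on each $Q_k$.*

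*Then for every $m$ and $\delta>0$ there is $N_0$ such that, for $N\ge N_0$, every network $g$ of size at most $m$ satisfies*
$$\|f_N-g\|_2^2\ \ge\ \mu K\Big(1-\min\Big\{\frac{\kappa}{KP},\frac{2s}{P}\Big\}\Big)-\delta .$$

**Corollary 2** (An Explicit Separation). *For every $m$ and $\delta>0$, and all sufficiently large $N$, every network of size at most $m$ has squared error at least $1-(\kappa+1)2^{-d}-\delta$ on the function (1).*

### 4.2 The Order of Gates

**Theorem 3** (Alternation Hierarchy). *Fix $b,L\ge1$. For every $m$ and $\delta>0$ there is $N_0$ such that, for $N\ge N_0$, every network $g$ of size at most $m$ with at most $L-1$ switches satisfies*
$$\|F_N-g\|_2^2\ \ge\ 1-\frac{Ls}{2^b}-\delta .$$

The depth of $g$ and its number of ReLUs affect only the threshold $N_0$.

### 4.3 The Spectrum

**Theorem 4** (Spectral Structure). *For all $d$, $m$ and $\delta>0$ there is $C$ with the following property. For every network $g$ of size at most $m$ with $|g|\le1$ on $I^d$, there are $\nu_1,\dots,\nu_\kappa\in\mathbb R^d$ such that every $\omega$ satisfying*
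$$\big|\mathbb E[\mathbf 1_Q\,g\,e^{-i\omega\cdot x}]\big|\ge\delta\quad\text{for some axis-parallel box }Q\subset I^d$$
*lies within distance $C$ of a point $\sum_jn_j\nu_j$ with integers $|n_j|\le C$.*

The constant $C$ does not depend on the weights. The rank $\kappa$ depends on neither the weights nor $\delta$.

### 4.4 Range of Validity

The thresholds $N_0$ come from compactness, and we prove no upper bound on them. They must be very large. To see this, let $S(u)=\sin(\pi u/2)$. Then
$$S(u)\ge\sqrt2\,u\ \text{ on }[0,\tfrac12],\qquad 1-S(u)\le\tfrac{\pi^2}{8}(1-u)^2\ \text{ on }[0,1]. \tag{5}$$
So $O(\log(1/\rho)+\log\log(1/\rho'))$ iterations of $S$ approximate $\operatorname{sign}u$ within $\rho'$ on $\rho\le|u|\le1$. Two more sine neurons approximate a product, by (9) below. This lets us imitate a ReLU.

Taking $\rho=\varepsilon^2/(16d)$ and $\rho'=\varepsilon/(4dN)$ gives a pure sine network of size $O(d\log(d/\varepsilon)+d\log\log N)$ within $\varepsilon$ of (1). At fixed accuracy, the exponential bound in Corollary 2 can therefore begin only when $\log\log N=\Omega(2^d/d)$.

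The same substitution gives a pure sine approximant of polynomial size for any gated network whose weights are at most exponential in its size. A superpolynomial separation at unrestricted depth thus has to use larger weights. Our results concern this regime, and we make no claim about training or finite precision.

## 5 Proofs

### 5.1 The Frequency Rank Theorem

Fix a free ultrafilter on $\mathbb N$. In Sections 5.1–5.5, numbers, functions and networks are sequences indexed by $n$, and we usually omit the index. A statement holds if it holds on a set of indices in the ultrafilter, and $\lim$ is the limit along it. Objects called *fixed*, and all rational coefficients, do not depend on $n$. A sequence of networks of bounded size has a fixed graph and fixed gates, because there are finitely many choices. For positive sequences, $a\prec b$ means $\lim a/b=0$.

Fix a finite-dimensional space $\mathcal P$ of real-analytic functions on $\mathbb R^d$. A *phase* is a sequence in $\mathcal P$. Let $\mathbb V$ be the $\mathbb Q$-vector space of phases modulo those whose oscillation on $I^d$ is bounded. We use the same symbol for a phase and its class.

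Let $\mathrm{clip}_M$ denote truncation to $[-M,M]$. The *readouts* of a pure sine network form the algebra generated by:

- fixed bounded measurable functions of $x$;
- $\mathbf 1\{v>0\}$ and $\mathrm{clip}_M(v)$, where $M$ is fixed and $v$ is any affine function of the input and the neurons.

The coefficients of $v$ may depend on $n$.

**Theorem 5** (Frequency Rank). *For every sequence of pure sine networks with $s$ neurons, there is a subspace $\Lambda\subset\mathbb V$ of dimension at most $s$ such that*
$$\lim\mathbb E[w\,e^{i\psi}]=0\qquad\text{for every readout }w\text{ and every phase }\psi\notin\Lambda .$$

The case $s=0$, with Weyl's criterion, shows that phases independent in $\mathbb V$ are jointly equidistributed modulo $2\pi$ on every fixed set of positive measure.

To prove the theorem, we rewrite the network exactly as a well-behaved function of fast angles. The number of angles may be exponential in $s$, but at most $s$ of them are driven directly by the input.

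### 5.2 Tame Functions and Towers

A function of $\theta\in\mathbb R^k$ is *periodic* if it has period $2\pi q$ in every variable, for some fixed integer $q\ge1$. Averages are taken over periods, and $\|\cdot\|$ is the supremum norm.

A sequence $F$ is *tame* if $F_n=F^*(\cdot,\lambda_n)$, where $\lambda_n\in\mathbb R^p$, $\lim\lambda_n=0$, and $F^*$ is a fixed function that is periodic in $\theta$ and real-analytic on $\mathbb R^k$ times a neighbourhood of $0$. Then $F$ converges uniformly, with all derivatives, to $\bar F=F^*(\cdot,0)$.

Tame functions form a ring that contains the bounded constant sequences. The ring is closed under partial derivatives and under averaging over some of the variables. If $B$ is tame, $q$ is a rational vector and $c$ is any real sequence, then $\sin(c+B+q\cdot\theta)$ is tame, because $c$ can be reduced modulo $2\pi$.

Let $\mathcal F$ consist of the products $cF$ with $F$ tame and $c$ any real sequence. It is closed under linear combinations whose coefficients are arbitrary sequences. The first lemma shows that cancellation in such a combination does not destroy tameness.

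**Lemma 1** (Normalization). *If $V\in\mathcal F$ is nonzero, then $V/\|V\|$ is tame.*

*Proof.* We may assume $V=F^*(\cdot,\lambda_n)$. The function $F^*$ extends boundedly and holomorphically to the product of a complex strip and a polydisc $\Delta$. Expand it in the real Fourier basis:
$$F^*=\sum_\alpha a_\alpha(\lambda)e_\alpha(\theta).$$
The norms of the $a_\alpha$ in $H^\infty(\Delta)$ decay exponentially. The ring of convergent power series is Noetherian, so the ideal $\mathfrak a$ generated by their germs at $0$ is generated by the $a_\beta$ with $\beta$ in a finite set $A$.

Let $Y\subset H^\infty(\Delta)$ consist of the functions whose germs lie in $\mathfrak a$. By Krull's intersection theorem, $\mathfrak a=\bigcap_j(\mathfrak a+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal. Membership in $\mathfrak a+\mathfrak m^j$ is a linear condition on finitely many Taylor coefficients. Hence $Y$ is a Banach space.

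Let $Y_j\subset Y$ consist of the functions that equal $\sum_{\beta\in A}h_\beta a_\beta$ on $\Delta/j$, with holomorphic $h_\beta$ bounded by $j$. These sets are convex and symmetric, they are closed by Montel's theorem, and they cover $Y$. By Baire's theorem, one of them contains a ball about $0$. So on a single polydisc,
$$a_\alpha=\sum_{\beta\in A}h_{\alpha\beta}a_\beta,\qquad |h_{\alpha\beta}|\le C\|a_\alpha\|_{H^\infty(\Delta)} .$$
After symmetrizing under conjugation, the $h_{\alpha\beta}$ are real at real points. Therefore
$$F^*=\sum_{\beta\in A}a_\beta F_\beta,\qquad F_\beta=e_\beta+\sum_{\alpha\notin A}h_{\alpha\beta}e_\alpha ,$$
and each $F_\beta$ is analytic and periodic.

Put $c_n=\max_{\beta\in A}|a_\beta(\lambda_n)|>0$. Then $G=V/c$ is a combination of tame functions with bounded coefficients, so it is tame. One Fourier coefficient of $\bar G$ has modulus $1$. Thus $1/\|G\|$ is bounded, and $V/\|V\|=G/\|G\|$ is tame. ∎

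**Definition 4** (Tower). A tower has variables $\theta_1,\dots,\theta_k$, of which the first $d$ are denoted by $t$. Each variable has a *speed* $\Omega_j$, which is a positive sequence. The variables $t$ have speed $1$ and all others have speed $\succ1$. Any two speeds are equal or comparable under $\prec$.

For a speed $\Pi$ of the tower, let $\mathcal F_\Pi$ consist of the functions in $\mathcal F$ that depend on no variable faster than $\Pi$ and have average zero over the variables of speed $\Pi$.

Each $j>d$ has a *parent speed* $\Pi_j\prec\Omega_j$ of the tower and a tame function $G_j\in\mathcal F_{\Pi_j}$. Among the variables with a given speed and a given parent speed, the limits $\bar G_j$ must be linearly independent over $\mathbb Q$.

Put $H_j=(\Omega_j/\Pi_j)G_j$. The *orbit* $\gamma(t)$ is defined, in order of increasing speed, by
$$\gamma_j(t)=t_j\quad(j\le d),\qquad \gamma_j(t)=H_j(\gamma(t))\quad(j>d).$$
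A variable $j>d$ is *primary* if $\Pi_j=1$. In that case $H_j$ depends only on $t$.

**Lemma 2** (Equidistribution). *For every fixed continuous periodic $\Phi$,*
$$\lim\mathbb E_t[\Phi\circ\gamma]=\mathbb E_\theta[\Phi].$$

*Proof.* Fix rationally independent reals $\alpha_1,\dots,\alpha_d$, and let $D=\sum_i\alpha_i\partial_{t_i}$.

*Step 1: velocities.* We claim that $D\gamma_j=\Omega_j\,v_j\circ\gamma$, where $v_j$ is tame and depends only on variables slower than $\theta_j$. We also claim that the limits $\bar v_j$ belonging to any one speed are independent over $\mathbb Q$.

Use induction on the speed. For speed $1$, take $v_j=\alpha_j$. For $j>d$, the chain rule gives
$$v_j=\sum_{i:\ \Omega_i\preceq\Pi_j}\frac{\Omega_i}{\Pi_j}\,v_i\,\partial_iG_j,\qquad \bar v_j=X_{\Pi_j}\bar G_j,\qquad X_\Pi:=\sum_{i:\ \Omega_i=\Pi}\bar v_i\,\partial_i .$$
This proves the first claim.

The coefficients of $X_\Pi$ do not depend on the variables of speed $\Pi$. Expand a function in a Fourier series in those variables. Then $X_\Pi$ multiplies the coefficient of index $q\ne0$ by $\mathrm i\,q\cdot\bar v$, which by induction is a nonzero analytic function. So $X_\Pi$ maps the analytic periodic functions that depend on no faster variable and have zero average at speed $\Pi$ injectively into themselves.

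These spaces form a direct sum as $\Pi$ varies, as one sees by averaging over the fastest speed present. A rational relation among the $\bar v_j$ of one speed therefore splits according to parent speed. By injectivity, each part is a relation among the $\bar G_j$, and so it is trivial.

*Step 2: averaging.* Use induction on the number of speeds. The case of one speed is immediate. Let $\Omega$ be the largest speed. Deleting the variables of this speed leaves a tower. It therefore suffices to show that the limit is zero when $\Phi=\Psi e^{iq\cdot\theta}$, where $q\ne0$ is a rational vector supported on the variables of speed $\Omega$, and $\Psi$ is a character in the slower variables.

Put $h=q\cdot\gamma$ and $w=q\cdot v$. Then $h$ is periodic in $t$, $Dh=\Omega\,w\circ\gamma$, and $\bar w\ne0$. For fixed $\delta>0$ put $T=\Psi w/(w^2+\delta)$. This function has bounded first derivatives and depends only on slower variables, so $\|D(T\circ\gamma)\|/\Omega\to0$. Integration by parts gives
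$$\mathbb E_t\Big[e^{ih}\Big(\frac{\Psi w^2}{w^2+\delta}\Big)\circ\gamma\Big]=\frac{i}{\Omega}\,\mathbb E_t\big[e^{ih}D(T\circ\gamma)\big]\longrightarrow0 .$$
By the induction hypothesis, the remaining part of $\mathbb E_t[\Phi\circ\gamma]$ has modulus at most $\mathbb E_\theta[\delta/(\bar w^2+\delta)]$ in the limit. The zero set of a nonzero analytic function is null, so this bound tends to $0$ with $\delta$. ∎

**Lemma 3** (Absorption). *Given a tower and $V\in\mathcal F$, one can add finitely many variables, at most one of them primary, so that*
$$V=c+B+\sum_{j>d}q_jH_j, \tag{6}$$
*where $c$ is a real sequence, $B$ is tame and the $q_j$ are rational.*

*If $V$ depends only on $t$, then only primary variables occur in the sum, and at most one variable is added. If one is added, its coefficient is $1$ and $B=0$.*

*Proof.* Averaging successively from the fastest speed to the slowest gives $V=c+\sum_\Pi V_\Pi$ with $V_\Pi\in\mathcal F_\Pi$. Adding variables to the tower does not affect these memberships. Treat each $W=V_\Pi$ in turn, as follows.

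If $\|W\|$ is bounded, then $W$ is tame by Lemma 1. Put it into $B$ and stop.

Otherwise, let $\Omega$ be the speed of the tower whose ratio to $\Pi\|W\|$ has a finite positive limit. If there is none, let $\Omega=\Pi\|W\|$. In both cases $\Omega\succ\Pi$. By Lemma 1, $G=(\Pi/\Omega)W$ is tame and $\bar G\ne0$. Compare $\bar G$ with the $\bar G_j$ of speed $\Omega$ and parent speed $\Pi$.

- If $\bar G$ is outside their rational span, add a variable with speed $\Omega$, parent speed $\Pi$ and function $G$. Its function $H$ equals $W$. Stop.
- If $\bar G=\sum q_j\bar G_j$, replace $W$ by $W'=W-\sum q_jH_j\in\mathcal F_\Pi$ and repeat. Here $\|W'\|/\|W\|\to0$.

Successive replacements use strictly decreasing speeds of the existing tower, so the process ends. Each $V_\Pi$ adds at most one variable, and that variable is primary only if $\Pi=1$. If $V$ depends only on $t$, then only $V_1$ occurs. ∎

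### 5.3 Proof of Theorem 5

Substitute $x_i=\cos t_i$, and start with the tower whose only variables are $t$. We process the neurons in topological order, writing each as $Y\circ\gamma$ with $Y$ tame.

The argument of the next neuron is $V\circ\gamma$ for some $V\in\mathcal F$. Apply Lemma 3. Since $H_j\circ\gamma=\gamma_j$, the output of the neuron is exactly $Y\circ\gamma$, where
$$Y=\sin\Big(c+B+\sum_{j>d}q_j\theta_j\Big)$$
is tame. The final tower has at most $s$ primary variables.

Let $\Lambda$ consist of the phases $\psi$ for which $\psi(\cos t)$ differs from a rational combination of the primary $H_j$ by a sequence of bounded oscillation. This is a subspace of $\mathbb V$ of dimension at most $s$.

Call a uniformly bounded sequence $w(t)$ *resolved* if, for every $\epsilon>0$, some fixed continuous periodic $\Phi$ satisfies $\lim\mathbb E_t|w-\Phi\circ\gamma|<\epsilon$. Resolved sequences form an algebra that contains all fixed bounded measurable periodic functions of $t$.

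Every readout is resolved. Indeed, an affine output $v$ equals $V\circ\gamma$ with $V\in\mathcal F$. If $V\neq0$, Lemma 1 gives $V=\|V\|G$ with $G$ tame and $\bar G\ne0$. On $\{|\bar G|\ge\delta\}$, both $\mathbf 1\{V>0\}$ and $\mathrm{clip}_M(V)$ converge uniformly to continuous functions, whether $\lim\|V\|$ is finite or infinite. By Lemma 2, the limiting probability that $|\bar G\circ\gamma|<\delta$ tends to $0$ with $\delta$.

Now let $\psi\notin\Lambda$, and apply Lemma 3 to $\psi(\cos t)\in\mathcal F$. A new variable $\theta_*$ must be added, since otherwise (6) would put $\psi$ in $\Lambda$. Thus
$$\psi(\cos t)=c+\gamma_*(t)+\sum_jq_j\gamma_j(t),$$
where the sum runs over old variables. If $\Phi$ is a continuous periodic function of the old variables, then $\Phi\,e^{i(\theta_*+\sum q_j\theta_j)}$ has mean zero. By Lemma 2 for the enlarged tower, $\lim\mathbb E_t[(\Phi\circ\gamma)e^{i\psi(\cos t)}]=0$. The same then holds with any resolved sequence in place of $\Phi\circ\gamma$.

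Finally,
$$\mathbb E_x[we^{i\psi}]=\mathbb E_t\Big[w(\cos t)\,e^{i\psi(\cos t)}\prod_i\tfrac\pi2|\sin t_i|\Big],$$
and the last factor is resolved. ∎

### 5.4 Proofs of Theorems 2 and 4

**Unfolding the ReLUs.** For $\tau\in\{0,1\}^r$, replace ReLU $i$ by the linear map $u\mapsto\tau_iu$. The result is a pure sine network $g^\tau$ with $s$ neurons. Let $u_i^\tau$ be the argument of the replaced ReLU.

Let $E_\tau$ be the set of inputs at which the original network has $\mathbf 1\{u_i>0\}=\tau_i$ for every ReLU $i$. By induction along the graph, $E_\tau$ is also the set where $\mathbf 1\{u_i^\tau>0\}=\tau_i$ for all $i$, and $g=g^\tau$ on it. This has two consequences.

**(U1)** Both $\mathbf 1_{E_\tau}$ and $\mathbf 1_{E_\tau}\mathrm{clip}_M(g)$ are readouts of $g^\tau$.

**(U2)** Sine neuron $j$ has at most $2^{r_j}$ versions as $\tau$ varies. All the $g^\tau$ therefore fit into one pure sine network with $\kappa$ neurons, and $\mathrm{clip}_M(g)$ is a readout of that network.

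**Proof of Theorem 2.** If the theorem fails, there is a sequence of counterexamples with $N\to\infty$. Let $\mathcal P$ be the span of the $\phi_{kp}$. The phases $\psi_{kp}=N\phi_{kp}$ are independent in $\mathbb V$.

Put $\tilde g=\mathrm{clip}_{\sqrt{2P}}(g)$. Clipping does not increase the error on $\bigcup Q_k$. So for any $h$ supported there,
$$\|f_N-g\|_2^2\ \ge\ 2\,\mathbb E[(f_N-\tilde g)h]-\mathbb E[h^2]. \tag{7}$$
We use two test functions.

First, take $\Lambda$ from Theorem 5 for the network in (U2). At most $\kappa$ of the $\psi_{kp}$ lie in $\Lambda$. Let
$$h=\sqrt{2/P}\sum_{(k,p):\ \psi_{kp}\notin\Lambda}\mathbf 1_{Q_k}\sin\psi_{kp}.$$
Then $\lim\mathbb E[\tilde gh]=0$. Equidistribution gives $\lim\mathbb E[f_Nh]=\lim\mathbb E[h^2]\ge\mu(KP-\kappa)/P$. By (7), the limiting squared error is at least $\mu K(1-\kappa/(KP))$.

Second, let $\Lambda_\tau$ be the subspace for $g^\tau$. Call $p$ *good* for $(\tau,k)$ if $\psi_{kp}\notin\Lambda_\tau$ and $\psi_{kp}\pm\psi_{kp'}\notin\Lambda_\tau$ for all $p'\ne p$.

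At most $2s$ indices are not good. To see this, group the indices by the image of $\psi_{kp}$ in $\mathbb V/\Lambda_\tau$, up to sign. A group of size $c$ with image zero gives $c$ independent elements of $\Lambda_\tau$. Any other group of size $c\ge2$ gives $c-1\ge c/2$ such elements. Different groups involve disjoint sets of phases, and $\dim\Lambda_\tau\le s$.

Now let
$$h=\sqrt{2/P}\sum_{\tau,k}\mathbf 1_{E_\tau\cap Q_k}\sum_{p\ \text{good}}\sin\psi_{kp}.$$
By (U1), $\lim\mathbb E[\tilde gh]=0$. For good $p$ and any $p'$, the product formula for sines and Theorem 5 give
$$\lim\mathbb E[\mathbf 1_{E_\tau\cap Q_k}\sin\psi_{kp}\sin\psi_{kp'}]=\tfrac12\,\mathbf 1\{p=p'\}\lim\mathbb P(E_\tau\cap Q_k).$$
Hence $\lim\mathbb E[f_Nh]=\lim\mathbb E[h^2]\ge\mu K(1-2s/P)$. Together with the first bound, (7) contradicts the choice of the counterexamples. ∎

**Proof of Corollary 2.** Apply Theorem 2 with $P=1$ to the $2^d-1$ orthants on which the set $A$ of positive coordinates is nonempty. The phases are $\sin(\sum_{i\in A}x_i)$. They are linearly independent modulo constants, because their frequency vectors are nonzero and distinct up to sign. ∎

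**Proof of Theorem 4.** Suppose $g_n$ is a counterexample for $C=n\cdot n!$. Let $\mathcal P$ be the linear functions, identified with $\mathbb R^d$. Take $\Lambda$ for the network in (U2), and let the sequences $\nu_1,\dots,\nu_\kappa$ span it.

The vectors $\nu_j/n!$ do not have the asserted property, as witnessed by some frequency $\omega_n$ and box $Q_n$. The boxes converge to a fixed box $Q$, so $\lim|\mathbb E[\mathbf 1_Qg\,e^{-i\omega\cdot x}]|\ge\delta$. Theorem 5 gives $\omega\in\Lambda$. That is, $\omega-\sum q_j\nu_j$ is bounded for some fixed rationals $q_j$. For large $n$, the numbers $n!\,q_j$ are integers of modulus at most $n\cdot n!$. This contradicts the choice of $\omega_n$. ∎

### 5.5 Proof of Theorem 3

Take a sequence of counterexamples with $N\to\infty$, and put $K=2^b$ and $\mathcal P=\operatorname{span}\{\sin x,\cos x\}$.

**The target.** Consider the phases $\psi_{l,k,i}$ with $0\le l\le L$, $0\le k<K$ and $0\le i<b$. Their shifts $k+K(bl+i)$ are distinct integers. Since $e^{\mathrm i}$ is transcendental, the phases are independent in $\mathbb V$, and so they are jointly equidistributed.

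We may therefore replace $\mathrm{step}(Nu)$ by $\mathbf 1\{u>0\}$ in (2). This changes the bounded function $F_N$ only on a set whose probability tends to $0$. Call the new function $f$. Each $k_{l+1}$ is now an integer address determined by the phases of layers $0,\dots,l$.

Write $\psi_{l,k}=(\psi_{l,k,i})_{i<b}$. Let $\Gamma_{l,k}\subset\mathbb V$ be the span of these $b$ phases, and let $\Gamma_{\le l}$ be the span of all phases of layers $0,\dots,l$.

**The approximant.** The *stage* of a neuron of $g$ is the largest number of switches on a path ending at it. All stages are at most $L-1$. The ancestors of a neuron have stage at most its own, and the ReLU ancestors of a sine neuron have strictly smaller stage.

Let $\tau_l(x)$ be the activation pattern of the ReLUs of stage less than $l$. Thus $\tau_0$ is empty. Fixing a value $\tau$ of $\tau_l$ turns the sine neurons of stage at most $l$ into a pure sine network $\mathcal N_{l,\tau}$. Let $\Lambda_{l,\tau}$ be its subspace from Theorem 5.

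As in (U1), if $\tau'$ extends $\tau$, then $\mathbf 1\{\tau_{l+1}=\tau'\}$ is a readout of $\mathcal N_{l,\tau}$. For $l=L-1$, so is $\mathbf 1\{\tau_L=\tau'\}\,\tilde g$, where $\tilde g=\mathrm{clip}_{\sqrt2}(g)$.

**Exposed addresses.** For $0\le l<L$, call $k$ *exposed* for $(l,\tau)$ if
$$\Gamma_{l+1,k}\cap(\Lambda_{l,\tau}+\Gamma_{\le l})\ne\{0\}.$$
The spaces $\Gamma_{l+1,k}$ are independent modulo $\Gamma_{\le l}$. Hence at most $s$ addresses are exposed.

Suppose $k$ is not exposed. Let $w$ be a readout of $\mathcal N_{l,\tau}$, and let $\Phi$ be a fixed Riemann-integrable function on $(\mathbb R/2\pi\mathbb Z)^b$. Then
$$\lim\mathbb E\big[w\,\mathbf 1\{k_{l+1}=k\}\,\Phi(\psi_{l+1,k})\big]=\mathbb E_\theta[\Phi]\cdot\lim\mathbb E\big[w\,\mathbf 1\{k_{l+1}=k\}\big]. \tag{8}$$
Indeed, the indicator is a fixed Riemann-integrable function of the phases of layers $0,\dots,l$. By equidistribution, we may approximate both it and $\Phi$ in $L^1$ by trigonometric polynomials. Each nonconstant mode of $\Phi$ then produces phases $\psi'+\psi''$ with $\psi'\in\Gamma_{\le l}$ and $0\ne\psi''\in\Gamma_{l+1,k}$. These lie outside $\Lambda_{l,\tau}$, so they contribute zero by Theorem 5.

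**Chasing the address.** Let $B_l$ be the event that $k_{l+1}$ is exposed for $(l,\tau_l)$. Since $\tau_0$ is empty and $k_1$ is asymptotically uniform, $\lim\mathbb P(B_0)\le s/K$.

The complement of $B_l$ is a disjoint union of events
$$\{\tau_{l+1}=\tau',\ k_{l+1}=k\},$$
where $k$ is not exposed for $l$ and the restriction of $\tau'$. Let $l\le L-2$. On each of these events, (8) shows that $k_{l+2}$ is asymptotically uniform. Meanwhile, the addresses exposed for $(l+1,\tau')$ form a fixed set of size at most $s$. Hence $\lim\mathbb P(B_{l+1}\setminus B_l)\le s/K$, and so
$$\lim\mathbb P(B_{L-1})\le Ls/K .$$

Let $U$ be the complement of $B_{L-1}$. Apply (8) with $l=L-1$ on each piece of $U$. This gives $\lim\mathbb E[\mathbf 1_Uf\tilde g]=0$ and $\lim\mathbb E[\mathbf 1_Uf^2]=\lim\mathbb P(U)$. Consequently
$$\lim\|F_N-g\|_2^2\ \ge\ \lim\mathbb E[\mathbf 1_U(f^2-2f\tilde g)]\ \ge\ 1-Ls/K,$$
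a contradiction. ∎

### 5.6 Proof of Theorem 1 and Corollary 1

For (3), apply Theorem 2 with $\phi_{kp}=\alpha_{kp}x_1$, where the $\alpha_{kp}$ are rationally independent. Then use $\kappa\le2^rs$ and let $\delta\to0$.

For (4), we first allow exact products. At the end, we replace each product by two sine neurons using
$$uv=\lim_{h\to0}\frac{\cos(h(u-v))-\cos(h(u+v))}{2h^2}. \tag{9}$$
The convergence is uniform on bounded sets and all our operations are continuous. So this replacement adds an arbitrarily small uniform error.

Put $\xi_i=(x_i+1)/2$. Choose $0\le j_i\le\ell_i$ with sum
$$j=\min\{\log_2K,\ \max\{r-2d,0\}\}.$$
A cell is determined by a *coarse address*, formed by the first $j_i$ binary digits of each $\xi_i$, and by $\log_2J'$ remaining digits. Here $J'=K2^{-j}\le J$.

*Step 1: the coarse address.* Let $T(u)=2u-4\,\mathrm{ReLU}(u-\frac12)$. For an axis with $j_i\ge1$, the iterate $T^{j_i}(\xi_i)$ costs $j_i$ ReLUs. With $a=\lfloor2^{j_i}\xi_i\rfloor$, it equals $2^{j_i}\xi_i-a$ if $a$ is even and $a+1-2^{j_i}\xi_i$ if $a$ is odd.

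The function $\beta=\mathrm{step}(-A\sin(2^{j_i}\pi\xi_i))$ equals the parity of $a$ outside a set whose probability tends to $0$ as $A\to\infty$. Outside that set,
$$a=2^{j_i}\xi_i-T^{j_i}(\xi_i)+\beta\,\big(2T^{j_i}(\xi_i)-1\big).$$
An affine combination of these integers gives the coarse address $y\in\{1,\dots,2^j\}$ exactly, outside a set of arbitrarily small probability. This step uses $O(d)$ sine neurons. It uses at most $j+2d\le r$ ReLUs if $j\ge1$, and none if $j=0$.

*Step 2: tables.* The numbers $\sin1,\dots,\sin2^j$ are rationally independent, because $e^{\mathrm i}$ is transcendental. By Kronecker's theorem, a suitable $\lambda$ makes $y\mapsto A\sin(\lambda\sin y)$ arbitrarily close to any prescribed table with values in $[-A,A]$. All tables share the neuron $\sin y$, so each costs one further neuron.

For each of the $J'$ values of the remaining digits, and each $p$, look up the amplitude, the offset and the $d$ frequency coordinates from $y$. Use $A=\sqrt2$ for the amplitudes. Then form the candidate
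$$\sum_p\hat a_p\sin(\hat\omega_p\cdot x+\hat c_p).$$
Each term costs $3d+5$ sine neurons, including its products. Every candidate is bounded by $\sqrt2P$ everywhere. The candidate indexed by the true remaining digits can therefore be made arbitrarily close to $f$ in $L^2$. If $J'=1$, we are done.

*Step 3: selection.* The $l$-th digit of $\xi_i$ is determined by the sign of $\sin(2^l\pi\xi_i)$. This sine has modulus below $\rho$ with probability at most $\rho$. By (5), $O(\log(1/\rho))$ sine neurons therefore give a value $\beta\in[0,1]$ with $\mathbb E|\beta-\text{digit}|\le2\rho$. Compute such a value for each remaining digit.

Combine the candidates in a binary tree of $J'-1$ operations $(u,v)\mapsto u+\beta(v-u)$. The result is multilinear in the values $\beta$ and bounded by $\sqrt2P$. Its squared $L^2$ distance from the correctly selected candidate is thus at most $16P^2\rho\log_2J'$.

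Take $\rho=\varepsilon^2/(64P^2\log_2J')$, so that this distance is at most $\varepsilon/2$. The total number of sine neurons is
$$O\big(dPJ'+\log J'\cdot\log(1/\rho)\big)=O\big(dPJ+\log J\cdot\log(1/\varepsilon)\big).$$
This proves Theorem 1.

For Corollary 1, the bounds (3) and (4) give the least $s$ for each $r$. Taking $r=0$ gives the pure sine row. Taking $r=\log_2K+2d$ gives the upper bound for gated networks. The matching lower bound follows from $s\ge(1-\varepsilon^2)P/2$ and
$$r+s\ge\log_2(2^rs)\ge\log_2\big((1-\varepsilon^2)KP\big).$$
Networks without a switch have $\kappa=s$, so Theorem 2 gives their lower bound. Finally, (3) gives $\mathcal E(r,0)\ge1$ for every $r$. ∎

## 6 Conclusion

With unrestricted weights and frequencies, gating between ReLU and sine is exponentially more compact than either nonlinearity alone. On piecewise sinusoidal patterns, one ReLU is worth a factor of two in sinusoids, down to the number of simultaneous frequencies. On frequency-hopping signals, one more switch can be worth exponentially many neurons. Both facts follow from a rank bound for deep sine networks that does not depend on depth or weights. It remains open to make the frequency thresholds effective, and to determine whether learned gates approach these optimal arrangements.

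## References

[Allaire and Briane, 1996] G. Allaire and M. Briane. Multiscale convergence and reiterated homogenisation. *Proc. Roy. Soc. Edinburgh Sect. A*, 126, 1996.

[Françoise and Yomdin, 1997] J.-P. Françoise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.*, 146, 1997.

[Nisan and Wigderson, 1993] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22, 1993.

[Novello *et al.*, 2025] T. Novello, D. Aldana, A. Araujo, and L. Velho. Tuning the frequencies: Robust training for sinusoidal neural networks. In *CVPR*, 2025.

[Safran, 2026] I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[Tancik *et al.*, 2020] M. Tancik et al. Fourier features let networks learn high frequency functions in low dimensional domains. In *NeurIPS*, 2020.

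[Telgarsky, 2016] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[Wang *et al.*, 2026] M. Wang, J. Wang, Y. Xia, K. Shen, and S. Zhong. More expressive feedforward layers: Part I. Token-adaptive mixing of activations. arXiv:2605.26647, 2026.

[Wu *et al.*, 2022] Z.-F. Wu, Y.-N. Feng, and H. Xue. Automatically gating multi-frequency patterns through rectified continuous Bernoulli units with theoretical principles. In *IJCAI*, 2022.

[Yarotsky, 2021] D. Yarotsky. Elementary superexpressive activations. In *ICML*, 2021.

[Yarotsky, 2023] D. Yarotsky. Structure of universal formulas. In *NeurIPS*, 2023.

[Yarotsky and Zhevnerchuk, 2020] D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In *NeurIPS*, 2020.

[Yüce *et al.*, 2022] G. Yüce, G. Ortiz-Jiménez, B. Besbinar, and P. Frossard. A structured dictionary perspective on implicit neural representations. In *CVPR*, 2022.

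[Zhang *et al.*, 2025] S. Zhang, H. Zhao, Y. Zhong, and H. Zhou. Fourier multi-component and multi-layer neural networks: Unlocking high-frequency potential. Preprint, 2025.

[Zhang *et al.*, 2026] S. Zhang, Z. Shen, and Y. Xu. Layer-wise geometric approximation rates for deep networks. arXiv:2604.20219, 2026.
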